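\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\ab}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\cb}{\mathbf c}
\newcommand{\vb}{\mathbf v}
\newcommand{\Tb}{\mathbf T}
\newcommand{\Hb}{\mathbf H}

\begin{document}
\title{The Galois Group of the Nonlinear Yule--Walker Equation and Closed Forms in Rational Covariance Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Picci and Zhu write the scalar rational covariance extension problem as a nonlinear Yule--Walker equation and solve it by iteration. We ask whether it has a closed-form solution. For positive definite lags $c_0,\dots,c_n$ and a real Schur numerator of degree $q\le n$, the equation has exactly $2^q$ complex solutions, counted up to sign and with multiplicity. For every such numerator with $q\ge3$, their Galois group over the field of rational functions of the lags is the full symmetric group. Hence no finite formula built from arithmetic, radicals, eigenvalue problems of size less than $2^q$ and standard Riccati equations of dimension less than $2^{q-1}$ solves the problem on an open set of data. For period $2N$ and $2\le n<N$, we show that the Galois group of the $\binom Nn$ solutions of the circulant problem contains the alternating group, for every positive numerator, including the maximum entropy one.
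\end{abstract}

\section{Introduction}

The rational covariance extension problem goes back to Kalman \cite{Kalman}. Once the moving-average part of an ARMA model is prescribed, there is exactly one stable autoregressive part that matches the given covariance lags. Existence is due to Georgiou \cite{Georgiou} and uniqueness to Byrnes, Lindquist, Gusev and Matveev \cite{BLGM}. Two special cases have classical solutions. A constant numerator leads to the Levinson algorithm, and white covariance data lead to polynomial spectral factorization, that is, to a standard Riccati equation.

In the general case one uses convex optimization \cite{BGuL} or homotopy continuation \cite{En}. Byrnes and Lindquist \cite{BL} derived a nonstandard Riccati equation for the problem, and this too is solved by continuation \cite{CL}. For periodic processes \cite{CFPP,LP}, even the maximum entropy solution is computed iteratively \cite{CFPP2}.

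Picci and Zhu \cite{PZ} express the problem as a nonlinear equation of Yule--Walker type in the autoregressive coefficients. Seeing no explicit solution, they propose a fixed-point iteration, whose local convergence is studied further in \cite{ZP}. This leaves two questions which, to our knowledge, have not been considered. How many solutions does the equation have? Could the stable one be obtained in finitely many steps from the usual tools of linear systems theory?

In this paper we shall answer both questions for real scalar processes. For a numerator of degree $q$ there are $2^q$ solutions, as many as there are spectral factors of a generic numerator. Spectral factors, however, are obtained from $q$ independent choices between a zero and its reciprocal. We show that for $q\ge3$ no such structure is present here: analytic continuation in the data produces every permutation of the $2^q$ solutions. This holds for each individual numerator, so no special placement of the $q$ spectral zeros leads to a simpler algebraic problem.

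The method belongs to the Galois theory of enumerative problems \cite{Harris}. Its use to exclude closed forms in optimization goes back at least to Bajaj \cite{Bajaj}, and splitting a set of solutions by degeneration is in the spirit of Vakil \cite{Vakil}. Our degeneration consists in adding a strong spectral line to the data. In the periodic case the number of solutions and their reality follow from a theorem of Varchenko \cite{Var}. Such systems are studied by Sanyal, Sturmfels and Vinzant \cite{SSV}, who also raise the question of their Galois group. There our contribution concerns the group only.

The paper is organized as follows. Section~\ref{SecLine} counts the solutions on the integer line and states the main theorem. Section~\ref{SecPer} states its periodic counterpart. Section~\ref{SecMap} describes the solutions near a spectral line, and Sections~\ref{SecProof} and~\ref{SecProofPer} contain the proofs. Background on monodromy is collected in the appendix.

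\subsection*{Symbols}
The polynomials $a(z)$ and $b(z)$ are written in powers of $z^{-1}$. Such a polynomial is \emph{Schur} if its constant term is nonzero and its zeros lie in $|z|<1$. We write $\cb=(c_0,\dots,c_n)$, $\Tb_n=[c_{|i-j|}]_{i,j=0}^n$ and $K=\Cbb(c_0,\dots,c_n)$. \emph{Generic} means outside a proper algebraic subset. The symmetric and alternating groups on $D$ letters are $\mathfrak S_D$ and $\mathfrak A_D$.

\section{The nonlinear Yule--Walker equation on the integer line}\label{SecLine}

Fix a real Schur polynomial $b(z)=1+b_1z^{-1}+\dots+b_qz^{-q}$ with $b_q\neq0$, and put
\[
P(z)=b(z)b(z^{-1})=\sum_{k=-q}^qp_kz^{-k}.
\]

\begin{prob}\label{P1}
Given $n\ge q$ and real lags with $\Tb_n>0$, find a real Schur polynomial $a(z)=\sum_{k=0}^na_kz^{-k}$ such that the spectral density $P/Q$, where $Q(z)=a(z)a(z^{-1})$, has the covariance lags $c_0,\dots,c_n$.
\end{prob}

The solution is unique up to sign \cite{Georgiou,BLGM}, and the innovation variance of the model is $\sigma^2=a_0^{-2}$. Let $\ab,\bb\in\Cbb^{n+1}$ be the coefficient vectors, with $b_k=0$ for $k>q$. The equation of \cite{PZ}, written for driving noise of unit variance, is
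\begin{equation}\label{YW}
\Tb_n\ab=\Hb_b\,\Tb(\ab)^{-1}\bb,\qquad a_0\ne0 .
\end{equation}
Here $\Hb_b=[b_{i+j}]_{i,j=0}^n$, and $\Tb(\ab)$ is the lower triangular Toeplitz matrix with first column $\ab$. We count $\ab$ and $-\ab$ as one solution.

\subsection*{The number of solutions}

\begin{thm}\label{count}
If $n\ge q$ and $\Tb_n>0$, then \eqref{YW} has exactly $2^q$ complex solutions, counted with multiplicity. The same holds for complex data if no principal minor of $\Tb_n$ vanishes.
\end{thm}

\begin{proof}
Let $\vb$ be the right member of \eqref{YW}. Then $v_j=0$ for $j>q$, and $\sum_ia_iv_{k+i}=\sum_ib_ib_{k+i}=p_k$. When $a_0\ne0$ these triangular relations determine $\vb$. Hence \eqref{YW} is equivalent to the following $q+1$ quadratic equations in $v_0,\dots,v_q$:
\begin{equation}\label{quad}
\sum_{i=0}^{q-k}a_iv_{k+i}=p_k,\quad k=0,\dots,q,\qquad
\ab=\Tb_n^{-1}(v_0,\dots,v_q,0,\dots,0)^\top .
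\end{equation}
The condition $a_0\neq0$ is automatic, since $a_0v_q=p_q=b_q$.

Suppose that $\vb\ne0$ solves \eqref{quad} with all right members replaced by zero. Let $v_r$ be the last nonzero entry of $\vb$, and $a_s$ the first nonzero entry of $\ab$. If $s\le r$, the equation with $k=r-s$ reads $a_sv_r=0$, which is false. If $s>r$, the principal submatrix of $\Tb_n$ with indices $s,\dots,n$ annihilates $(a_s,\dots,a_n)^\top$, which is also impossible. Thus \eqref{quad} has no solution at infinity. By B\'ezout's theorem it has $2^{q+1}$ solutions, and these come in pairs $\pm\vb$.
\end{proof}

\subsection*{Two examples}
For $n=q=1$, elimination of $a_1$ gives
\[
(c_0^2-c_1^2)\,a_0^4-c_0p_0\,a_0^2+p_1^2=0 .
\]
For $\Tb_n=I$ and any $q$, the system \eqref{quad} says that $a(z)$ has degree $q$ and $a(z)a(z^{-1})=P(z)$. Its solutions are the spectral factors of $P$.

\subsection*{The Galois group and explicit solutions}
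We now keep $b$ fixed and regard the solutions as algebraic functions of $\cb$. The following is the main result. Its proof is given in Section~\ref{SecProof}.

\begin{thm}\label{main}
Let $3\le q\le n$, and let $b$ be any real Schur polynomial of degree $q$. For generic data the $2^q$ solutions of \eqref{YW} are distinct, and their Galois group over $K$ is $\mathfrak S_{2^q}$. The innovation variance $\sigma^2$ has degree $2^q$ over $K$, and $\ab/a_0$ is a rational function of $\cb$ and $\sigma^2$.
\end{thm}

Call a function of $\cb$ \emph{$k$-explicit} if it is a branch of an algebraic function obtained from $K$ by finitely many adjunctions of radicals and of roots of polynomials of degree at most $k$. The coefficients at each step may depend on everything obtained before. This allows any finite number of linear systems of any size, and of eigenvalue problems of size at most $k$. It also allows standard algebraic Riccati equations of dimension at most $k/2$, since a stabilizing solution is read off a deflating subspace of a pencil of twice the dimension.

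\begin{cor}\label{cor1}
If $3\le q\le n$ and $k<2^q$, then on no nonempty open set of positive definite data is the innovation variance of Problem~\ref{P1} $k$-explicit. For generic data the solution is locally $2^q$-explicit. If $q\le2$, it is expressible by radicals for generic data.
\end{cor}

\begin{proof}
The solution of Problem~\ref{P1} is locally one of the branches of \eqref{YW}. The first two statements therefore follow from Theorem~\ref{main} and Lemma~\ref{tower} in the appendix. For $q\le2$ there are at most four branches.
\end{proof}

For example, the nonstandard Riccati equation of \cite{BL}, whose solution determines $\sigma^2$ rationally, cannot for $q=20$ be reduced in this way to standard ones of dimension below $524\,288$.

\section{The covariance extension problem for periodic processes}\label{SecPer}

Let $n<N$ and $\zeta_j=e^{ij\pi/N}$. Let $P$ now be any real symmetric pseudo-polynomial that is positive at the points $\zeta_j$. The circulant problem asks for a symmetric pseudo-polynomial $Q$ of degree at most $n$, positive at the $\zeta_j$, such that
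\begin{equation}\label{per}
\frac1{2N}\sum_{j=-N+1}^N\zeta_j^k\,\frac{P(\zeta_j)}{Q(\zeta_j)}=c_k,\qquad k=0,\dots,n .
\end{equation}
There is exactly one such $Q$ whenever the data have a positive definite circulant extension of size $2N$ \cite{LP}. When $Q$ is positive on the whole unit circle, its Schur factor solves the periodic Yule--Walker equation of \cite{PZ}. As before, we consider all complex solutions of \eqref{per}. For generic data there are $\binom Nn$ of them, as recalled in Section~\ref{SecProofPer}.

\begin{thm}\label{mainper}
Let $2\le n<N$ and $D=\binom Nn$. For every $P$ as above, the Galois group over $K$ of the solutions of \eqref{per} contains $\mathfrak A_D$. If $D\ge5$ and $k<D$, then on no nonempty open set of data are all the coefficients of the positive solution $k$-explicit.
\end{thm}

The condition $D\ge5$ excludes only $(n,N)=(2,3)$ and $(3,4)$. The theorem applies to $P=1$. Apart from those two cases, maximum entropy circulant band extension of order $n\ge2$ therefore has no finite algebraic algorithm of Levinson type. For period $50$ and $n=5$, the degree is already $53\,130$.

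\section{The moment map near a spectral line}\label{SecMap}

Put $x=\cos\theta$. We identify $\cb$ with the linear functional $\ell$ on polynomials in $x$ of degree at most $n$ defined by $\ell(\cos k\theta)=c_k$. A spectral line corresponds to an evaluation $\delta_s(R)=R(s)$.

Let $\mu$ be the measure in the variable $x$ induced by $P\,d\theta/2\pi$, or by its discrete counterpart, and let $m>0$ be its mass. Write
\[
Q=\Pi/\lambda,\qquad \Pi(x)=\prod_{i=1}^n(x-t_i),\qquad t_i=t(\alpha_i).
\]
The moment conditions are $\ell(R)=\lambda\int R/\Pi\,d\mu$. If $R_n$ denotes the coefficient of $x^n$ in $R$, partial fractions turn them into
\begin{equation}\label{F}
\ell(R)=\lambda\Big[mR_n-\sum_{i=1}^n\frac{G(\alpha_i)R(t_i)}{\Pi'(t_i)}\Big],
\qquad G(\alpha)=\int\frac{d\mu(x)}{t(\alpha)-x}.
\end{equation}
The rational functions $t$ and $G$ are as follows.

\begin{itemize}
\item On the integer line, the $\alpha_i$ are the zeros of $a(z)$, and $\lambda^{-1}=a_0^2\prod_i(-2\alpha_i)$. The Poisson formula gives, for $|\alpha|<1$,
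\begin{equation}\label{Gline}
t(\alpha)=\frac{\alpha+\alpha^{-1}}2,\qquad G(\alpha)=\frac{2\alpha\,C(\alpha)}{1-\alpha^2},\qquad
C(\alpha)=p_0+2\sum_{k=1}^qp_k\alpha^k .
\end{equation}
We use these expressions for all $\alpha$. Since $\operatorname{Re}C=P>0$ on the unit circle, $C$ has no zero in $|\alpha|\le1$.
\item In the periodic case, $t(\alpha)=\alpha$ and $G(\alpha)=\sum_{j=0}^N\mu_j/(\alpha-x_j)$. For an induction, we allow arbitrary real nodes $x_0<\dots<x_N$ and weights $\mu_j>0$.
\end{itemize}

Formula \eqref{F} defines a map
\[
F_n:(\lambda,\{\alpha_1,\dots,\alpha_n\})\longmapsto\ell
\]
on the irreducible variety where $\lambda\ne0$, the $t_i$ are finite and distinct, and the $G(\alpha_i)$ are finite. We define it for all $n\ge0$, including $n<q$. Let $D_n$ be its degree and $\Gamma_n$ its monodromy group; see the appendix for the terminology. Since $F_n$ is linear in $\lambda$, the scale of $\ell$ is immaterial, and ``near $\delta_s$'' is meant up to scale.

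Two consequences of \eqref{F} will be used. The first is
\begin{equation}\label{reduce}
\ell\big((x-t_n)R\big)=F_{n-1}(\lambda,\{\alpha_1,\dots,\alpha_{n-1}\})(R),\qquad \deg R\le n-1 .
\end{equation}
For the second, put $\Pi_i=\Pi/(x-t_i)$ and
\[
\chi=t-m/G .
\]
The polynomials $\Pi,\Pi_1,\dots,\Pi_n$ form a basis, and \eqref{F} says that $\ell(\Pi)=\lambda m$ and $\ell(\Pi_i)=-\lambda G(\alpha_i)$. Hence, if no $G(\alpha_i)$ vanishes, a nonzero $\ell$ satisfies \eqref{F} for some $\lambda$ if and only if
\begin{equation}\label{chi}
\ell\big((x-\chi(\alpha_i))\,\Pi_i\big)=0,\qquad i=1,\dots,n .
\end{equation}

Near a spectral line we shall find two kinds of branches. Those of the first kind are single valued.

\begin{lemma}\label{fixed}
Let $\beta_1,\dots,\beta_n$ be simple roots of $\chi(\beta)=s$ such that the numbers $t(\beta_i)$ are finite, distinct and different from $s$. Then $F_n$ has a holomorphic inverse branch in a neighborhood of $\delta_s$, with $\alpha_i=\beta_i$ at $\delta_s$.
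\end{lemma}

\begin{proof}
At $\ell=\delta_s$, the system \eqref{chi} reads $(s-\chi(\alpha_i))\prod_{j\ne i}(s-t_j)=0$. Its Jacobian at $\beta$ is diagonal and nonsingular, so the implicit function theorem applies.
\end{proof}

The branches of the second kind reproduce a problem of lower order. We say that a map $F'$ \emph{lifts to $F_n$ at $s$} if the following holds. Given finitely many generic loops of data for $F'$ with a common base point, there are loops of data for $F_n$, arbitrarily near $\delta_s$, along which $\deg F'$ branches are permuted among themselves exactly as the branches of $F'$ are.

\begin{lemma}\label{lift}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] On the integer line, $F_{n-1}$ lifts to $F_n$ at $s=1$.
\item[(b)] In the periodic case, the map of order $n-1$ for the measure with the node $x_j$ deleted lifts to $F_n$ at $s=x_j$. On the lifted branches one of the $t_i$ tends to $s$.
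\item[(c)] On the integer line, $F_{n-2}$ lifts to $F_n$ at any $s$ whose modulus is large enough, depending on the loops. On the lifted branches two of the $t_i$ tend to $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), describe the data by the coordinates
\[
\epsilon=1/\ell(1),\qquad \ell'(R)=\ell((x-s)R),\quad\deg R\le n-1 .
\]
Note that $\epsilon\ell\to\delta_s$ as $\epsilon\to0$ with $\ell'$ bounded. Put $\eta=\alpha_n-s$. Let the remaining unknowns $u=(\lambda,\{\alpha_1,\dots,\alpha_{n-1}\})$ vary near the preimages of the loops under $F'$. The loops being generic, $t_i\neq s$ there.

By \eqref{F}, $\ell(1)$ has a simple pole at $\eta=0$, so $\epsilon$ is $\eta$ times a nonvanishing holomorphic function. In case (a), $t_n-1$ has a double zero at $\eta=0$, and \eqref{reduce} gives
\[
\ell'(R)=F_{n-1}(u)(R)+(t_n-1)\ell(R)=F_{n-1}(u)(R)+O(\eta).
\]
In case (b),
\[
\ell'(R)=\lambda\sum_{k\ne j}\mu_k\,\frac{x_k-x_j}{x_k-t_n}\,\frac{R(x_k)}{\Pi_n(x_k)}=F'(u)(R)+O(\eta).
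\]
In both cases $(u,\eta)\mapsto(\ell',\epsilon)$ extends holomorphically to $\eta=0$, where it equals $(F'(u),0)$ and has a nonsingular Jacobian. Let $\ell'$ run through the loops, with $\epsilon\ne0$ small and fixed. The inverse function theorem and compactness give the assertion.

For (c), let $u=(\lambda,\{\alpha_1,\dots,\alpha_{n-2}\})$. Take $s=t(\beta)$ so large that $\beta\ne\pm1$, $P(\beta)\ne0$, and $s$ differs from $t_1,\dots,t_{n-2}$ on all preimages of the loops. Let $\alpha_{n-1}$ be near $\beta$ and $\alpha_n$ near $1/\beta$, and use $t_{n-1}$ and $\eta=t_n-t_{n-1}$ as coordinates. By \eqref{F}, $\eta\ell$ is holomorphic at $\eta=0$, where it equals
\[
\lambda\,\frac{G(\alpha_{n-1})-G(1/\alpha_{n-1})}{\prod_{i\le n-2}(t_{n-1}-t_i)}\;\delta_{t_{n-1}} .
\]
This is nonzero, because \eqref{Gline} gives
\begin{equation}\label{jump}
G(\alpha)-G(1/\alpha)=\frac{4\alpha P(\alpha)}{1-\alpha^2}.
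\end{equation}

Now describe the data by
\[
\epsilon=1/\ell(1),\qquad \xi=\ell(x)/\ell(1),\qquad \ell'(R)=\ell((x-\xi)^2R),\quad \deg R\le n-2 .
\]
Again $\epsilon\ell\to\delta_\xi$ as $\epsilon\to0$ with $\ell'$ bounded. As before, $\epsilon$ is $\eta$ times a nonvanishing function. Moreover $\xi=t_{n-1}+O(\eta)$ and $\ell((x-\xi)R)=O(1)$. We have
\[
(x-\xi)^2=(x-t_{n-1})(x-t_n)+(t_{n-1}+t_n-2\xi)(x-\xi)-(\xi-t_{n-1})(\xi-t_n).
\]
Multiply by $R$, apply $\ell$, and use \eqref{reduce} twice on the first term. This yields $\ell'=F_{n-2}(u)+O(\eta)$.

Thus $(u,t_{n-1},\eta)\mapsto(\ell',\xi,\epsilon)$ extends to $\eta=0$, where it equals $(F_{n-2}(u),t_{n-1},0)$ and has a nonsingular Jacobian. We conclude as before, keeping $\xi=s$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{SecProof}

Throughout this section we work on the integer line with $q\ge3$. By \eqref{Gline}, $\chi$ is finite at $\alpha=0$. Its poles are the $q$ zeros of $C$ and a simple pole at infinity. Hence $\deg\chi=q+1$.

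\subsection*{The degree of the moment map}

\begin{lemma}\label{degree}
For all $n\ge0$,
\[
D_n=d_n:=\sum_{k=0}^n\binom qk .
\]
For $n\ge q$ and generic data, the solutions of \eqref{YW} are distinct and are exactly the preimages under $F_n$. If $n\geq2$ and $\Gamma_{n-2}$ contains a transposition, then so does $\Gamma_n$.
\end{lemma}

\begin{proof}
Clearly $D_0=1$, and $D_1=\deg\chi=q+1$ by \eqref{chi}.

For generic $s$, the $q+1$ roots of $\chi=s$ are simple, and their images under $t$ are finite and different from $s$. These images are also distinct. Indeed, two roots $\beta$ and $1/\beta$ would have the same value of $G$, and by \eqref{jump} this happens for only finitely many $\beta$.

Lemma~\ref{fixed} therefore gives $\binom{q+1}n$ single-valued branches near $\delta_s$. Lemma~\ref{lift}(c) gives $D_{n-2}$ further branches. They differ from the former ones, because two of their $t_i$ tend to $s$. Thus
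\begin{equation}\label{rec}
D_n\ge\binom{q+1}n+D_{n-2},\qquad n\ge2 .
\end{equation}
The numbers $d_n$ satisfy \eqref{rec} with equality and have the same initial values. Hence $D_n\ge d_n$, and strict inequality for one $n$ would persist for $n+2,n+4,\dots$.

Let now $n\ge q$. A real Schur polynomial and the covariance lags of its model satisfy both \eqref{YW} and \eqref{F}. Such polynomials are Zariski dense, so every preimage of $\cb$ under $F_n$ solves \eqref{YW}. By Theorem~\ref{count}, $D_n\le2^q=d_n$. This proves that $D_n=d_n$ for all $n$, and also the second assertion.

Finally, \eqref{rec} is now an equality, so the two kinds of branches exhaust all branches near $\delta_s$. A lifted loop fixes those of the first kind. A transposition therefore lifts to a transposition.
\end{proof}

\subsection*{A transposition in order two}
The next lemma is the reason why the theorem holds for every numerator. It uses a limit in which the equations no longer depend on the coefficients of $b$.

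\begin{lemma}\label{transp}
$\Gamma_2$ contains a transposition.
\end{lemma}

\begin{proof}
Let $U_{q-1}$ be the Chebyshev polynomial of the second kind. Define the polynomial $W$ of degree $q-1$ by
\[
W(\tau^2)=U_{q-1}(\tau)^2 .
\]
Its monodromy group contains a transposition. For $q=3$ this is clear, since $W$ is quadratic. For $q\ge4$, the derivative $U_{q-1}'$ has a simple positive zero, which gives a simple critical point of $W$ with nonzero critical value. Any critical point $\tau^2$ of $W$ with nonzero value satisfies $U_{q-1}'(\tau)=0$. Differentiating $U_{q-1}(\cos\theta)=\sin q\theta/\sin\theta$ then gives $\cos q\theta=\tau U_{q-1}(\tau)/q$, whence
\[
1/W(\tau^2)=1-\tau^2+\tau^2/q^2 .
\]
So a nonzero critical value determines its critical point, and a small circuit around the chosen one is a transposition.

Fix a loop in the $\rho$-plane along which the roots $w$ of
\begin{equation}\label{W}
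1-1/W(w)=\rho
\end{equation}
undergo a transposition. We take it to avoid $\rho=0$, $\rho=1$, the critical values, and the value corresponding to $w=1$. Consider the data
\[
\ell(1)=\rho,\qquad \ell(x)=M,\qquad \ell(x^2)=M^2,
\]
with $M>0$ large. The parameters $(\rho,M)$ are local coordinates for $\ell$ up to scale. We shall construct all
\[
D_2=(q-1)+\binom q2+2
\]
branches along the loop, as holomorphic functions of these parameters. All estimates are uniform on the loop.

\emph{Two large zeros.} Let $\alpha_1,\alpha_2$ be near infinity, and put $t_i=Mu_i$. There $G=g\,t^{q-1}(1+O(1/t))$ with $g\ne0$. Write $h_k=(u_1^{k+1}-u_2^{k+1})/(u_1-u_2)$. Locally uniformly on $u_1u_2(u_1-u_2)\ne0$, formula \eqref{F} gives
\[
\ell(x^k)=-\lambda gM^{q-2+k}\big(h_{q-2+k}+O(1/M)\big),\qquad k=0,1,2 .
\]
The limiting equations are $h_{q-2}/h_{q-1}=\rho$ and $h_q/h_{q-1}=1$. With $w=(u_1+u_2)^2/(4u_1u_2)$, we have
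\[
h_{q-1}^2-h_{q-2}h_q=(u_1u_2)^{q-1},\qquad h_{q-1}^2=(u_1u_2)^{q-1}W(w).
\]
The product of the two limiting equations is thus \eqref{W}. A root $w$ determines $\{u_1,u_2\}$ up to a common factor, and $h_q=h_{q-1}$ fixes that factor. We obtain $q-1$ nonsingular solutions of the limiting equations. They persist for large $M$ and undergo a transposition along the loop.

For the other branches we write \eqref{chi} in the form
\begin{equation}\label{invol}
\chi(\alpha_1)=\iota(t_2),\qquad \chi(\alpha_2)=\iota(t_1),\qquad
\iota(v)=M\,\frac{M-v}{M-\rho v}.
\end{equation}
The map $\iota$ is an involution, and $\iota(v)=M+O(1)$ for bounded $v$. For large $M$, the disc $\Delta=\{|\xi-M|<M/2\}$ contains no critical value of $\chi$. So $\chi$ has inverse branches $\phi_0,\dots,\phi_q$ on $\Delta$, with disjoint images. The values of $\phi_0$ are near infinity, and those of the others are near the zeros of $C$. Multiple zeros of $C$ are allowed here.

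\emph{Two bounded zeros.} For $1\le i<j\le q$, put $\alpha_1=\phi_i(\xi_1)$ and $\alpha_2=\phi_j(\xi_2)$. Then \eqref{invol} says that $(\xi_1,\xi_2)$ is a fixed point of
\[
(\xi_1,\xi_2)\longmapsto\big(\iota(t(\phi_j(\xi_2))),\ \iota(t(\phi_i(\xi_1)))\big).
\]
This map sends $\Delta^2$ to within distance $O(1)$ of $(M,M)$. By Cauchy's estimates it is a contraction on the bidisc of half the radius, so it has a unique, nonsingular fixed point. Also $t_1\ne t_2$, because $\alpha_1\ne\alpha_2$ both lie in $|\alpha|>1$, where $t$ is injective. This gives $\binom q2$ branches, each of which returns to itself along the loop.

\emph{One zero of each kind.} Let $\alpha_2$ lie in a small fixed disc around $1$ or $-1$. Solve the first equation in \eqref{invol} by $\alpha_1=\phi_0(\iota(t_2))$. Then
\[
t_1=\iota(t_2)+m/G(\alpha_1)=\iota(t_2)+O(M^{1-q}).
\]
Since $\rho\ne1$, the derivative $\iota'(v)=M^2(\rho-1)/(M-\rho v)^2$ is bounded for $v=M+O(1)$. Hence $t_2-\iota(t_1)=O(M^{1-q})$. This difference is not zero, because $t_1\neq\iota(t_2)$. The second equation in \eqref{invol} is
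\[
m/G(\alpha_2)=t_2-\iota(t_1).
\]
The function $1/G$ has simple zeros at $\pm1$. By Rouch\'e's theorem each of the two discs contains exactly one solution, and it is simple and different from $\pm1$. These two branches also return to themselves.

The three families are disjoint and account for all $D_2$ branches. The loop therefore induces a transposition.
\end{proof}

\subsection*{Conclusion of the proof}
By Lemma~\ref{degree}, $D_{q-1}=2^q-1$ and $D_n=2^q$ for $n\ge q$. So for $n\ge q$, the lifting in Lemma~\ref{lift}(a) leaves out at most one branch, which the lifted loops necessarily fix. Consequently $\Gamma_n$ contains a copy of $\Gamma_{n-1}$ that fixes the extra branch, if there is one.

Take $n=q$. The groups $\Gamma_q$ and $\Gamma_{q-1}$ are transitive, so $\Gamma_q$ is doubly transitive. One of $q-1$ and $q$ is even and at least $2$. By Lemmas~\ref{transp} and~\ref{degree}, the corresponding group contains a transposition, and hence so does $\Gamma_q$. It follows that $\Gamma_q=\mathfrak S_{2^q}$, and by induction $\Gamma_n=\mathfrak S_{2^q}$ for all $n\ge q$.

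A point stabilizer in $\mathfrak S_{2^q}$ is a maximal subgroup. Therefore $\sigma^2$ either lies in $K$ or generates the whole extension $K(a_0^2,\ab/a_0)$. In the first case all solutions would have the same value of $a_0^2$ for generic data. Isolated solutions of \eqref{quad} persist under perturbation, so this would also hold at $\Tb_n=I$. But there $b(z)$ and $z^{-q}b(z^{-1})$ are solutions, with $a_0^2=1$ and $a_0^2=b_q^2<1$. This completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{mainper}}\label{SecProofPer}

We prove the statement about the group for arbitrary real nodes and positive weights.

\subsection*{Counting and labelling the branches}
Varchenko's theorem \cite{Var} concerns real affine functions $f_j$ whose zero hyperplanes have at least one vertex. It states that, for $\mu_j>0$, the complex critical points of $\sum_j\mu_j\log f_j$ are real and nondegenerate, and that there is exactly one in each bounded chamber and no other.

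Apply it to the coordinates $f_0,\dots,f_N$ on the affine space
\[
\Big\{f:\ \sum_jf_jR(x_j)=\ell(R)\ \text{ whenever }\deg R\le n\Big\}.
\]
The critical points are exactly the vectors $f_j=\mu_j/Q(x_j)$ that solve the moment problem. For generic real $\ell$ we have $N+1$ hyperplanes in general position in dimension $N-n$, and so $\binom Nn$ bounded chambers. Hence $D_n=\binom Nn$.

A real M\"obius change of $x$ preserves the quotients $R/Q$ and the weights, and changes the data linearly. We may therefore assume that $\chi(\infty)=\sum_j\mu_jx_j/m$ is not a node.

The function $G$ has one simple zero $z_k$ in each interval $(x_{k-1},x_k)$. It follows that
\[
\chi(\alpha)=\chi(\infty)+\sum_{k=1}^N\frac{r_k}{\alpha-z_k},\qquad r_k=-\frac m{G'(z_k)}>0,\qquad \chi(x_j)=x_j .
\]
The poles cut the real projective line into $N$ arcs, each of which $\chi$ maps bijectively onto $\mathbb R$. Let $\phi_k$ be the inverse on the arc containing $x_k$, for $k=1,\dots,N$. These inverses extend as single-valued functions to a complex neighborhood of $[x_0,x_N]$.

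Let $s$ in this neighborhood be different from the nodes and from $\chi(\infty)$. Lemma~\ref{fixed} attaches a branch near $\delta_s$ to each $n$-element set $I\subset\{1,\dots,N\}$, with $\{\alpha_i\}=\{\phi_k(s):k\in I\}$ at $\delta_s$. These are all the branches, and their labels are preserved as $s$ moves. We use such points $\delta_s$ as base points.

\subsection*{The group}
Fix $j\in\{1,\dots,N\}$, and let $J_j$ be the collection of the labels $I$ that contain $j$. For $j\notin I$, Lemma~\ref{fixed} also applies at $s=x_j$. These $\binom{N-1}n$ branches are thus single valued on a small ball around $\delta_{x_j}$, and their $t_i$ stay away from $x_j$.

Lemma~\ref{lift}(b) produces $\binom{N-1}{n-1}$ other branches in this ball, which must be those of $J_j$. Hence $\Gamma_n$ has a subgroup $H_j$ that fixes every label outside $J_j$ and acts on $J_j$ as the group of a problem with parameters $(N-1,n-1)$. In particular $H_j$ is transitive on $J_j$.

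The stabilizer of a label $I$ contains all $H_j$ with $j\notin I$. The corresponding sets $J_j$ cover all labels other than $I$. Any two of them intersect, since $n\ge2$. Thus $\Gamma_n$ is doubly transitive.

If $n=2$, then $J_1\cap J_2$ consists of the single label $\{1,2\}$. Choose elements of $H_1$ and $H_2$ that move this label. Their supports meet in exactly one point, so their commutator is a $3$-cycle. If $n>2$, then $H_1$ contains a $3$-cycle by induction. In either case $\Gamma_n\supseteq\mathfrak A_{D_n}$. The last assertion of the theorem follows from Lemma~\ref{tower}. \hfill$\square$

\section{Conclusion}
On the integer line, the algebraic degree of scalar rational covariance extension is $2^q$. It depends only on the degree $q\le n$ of the numerator, and for $q\ge3$ the Galois group is as large as possible. In the periodic problem the degree is $\binom Nn$, even for a constant numerator. These results concern exact formulas and place no restriction on the efficiency of iterative methods. We have not decided between the alternating and the symmetric group in Theorem~\ref{mainper}, and vector processes have not been treated.

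\appendix[Monodromy and explicit functions]

Let $F$ be a dominant regular map from a smooth irreducible complex variety of dimension $n+1$ to $\Cbb^{n+1}$. Its \emph{degree} $D$ is the number of preimages of a generic point. No point has more than $D$ preimages with nonsingular Jacobian. Over the points that have exactly $D$, these preimages form a covering, whose local sections are the \emph{branches}. Such points include the complement of a proper algebraic subset. Therefore any path can be perturbed into them, and they form a connected subset of any ball.

The permutations of the branches induced by loops form the \emph{monodromy group}. It is transitive, and it coincides with the Galois group of the normal closure of the associated extension of function fields \cite{Harris}. A doubly transitive group of degree $D$ equals $\mathfrak S_D$ if it contains a transposition, and contains $\mathfrak A_D$ if it contains a $3$-cycle \cite[Theorem 3.3A]{DM}.

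The following standard argument is included for completeness.

\begin{lemma}\label{tower}
Let $L/K$ have degree $D\ge5$, and suppose that the Galois group of its normal closure $E$ contains $\mathfrak A_D$. If $k<D$, then $L$ is not contained in any field obtained from $K$ by finitely many adjunctions of radicals and of roots of polynomials of degree at most $k$.
\end{lemma}

\begin{proof}
Enlarge the tower $K=K_0\subset\dots\subset K_r$ so that each step is a splitting field, with a group that is cyclic or has order at most $k!$. Then $\operatorname{Gal}(EK_i/K_i)$ is a normal subgroup of $\operatorname{Gal}(EK_{i-1}/K_{i-1})$, and the quotient is cyclic or has order at most $k!$. The group $\mathfrak A_D$ is simple and nonabelian, of order $D!/2>k!$, so its image in such a quotient is trivial. By induction $\operatorname{Gal}(EK_r/K_r)\supseteq\mathfrak A_D$. A generator of $L$ thus still has $D$ conjugates over $K_r$.
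\end{proof}

\end{document}
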